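# Robust Safety Is Not Necessary for Safety under Smooth Singular Perturbations with Exponentially Stable Fast Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust safety, that is, safety under all small additive perturbations, has been proposed as a way to guarantee safety under singular perturbations. This paper asks whether it is also necessary for that purpose. We construct a polynomial vector field on $\mathbb R^4$, with a ball as initial set and a bounded safety region, that is not robustly safe although, for some finite $r$, every $C^r$-close vector field is safe. As a consequence, its safety survives every smooth singular perturbation with exponentially stable fast dynamics, once the time scales are sufficiently separated. The answer changes if the fast dynamics need only be asymptotically stable. In each dimension, a single smooth fast subsystem then detects the lack of robust safety of every locally Lipschitz system with a bounded safety region.

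## 1. Introduction

Let
$$\Sigma:\quad \dot x=f(x),\qquad x\in\mathbb R^n, \tag{1}$$
be a system with an initial set $X_o$ and an unsafe set $X_u$. It is *safe* if no solution goes from $X_o$ to $X_u$. Following Maghenem, Ghanbarpour and Saoud [1], it is *robustly safe* if the inclusion
$$\Sigma_\epsilon:\quad \dot x\in f(x)+\epsilon(x)\mathbb B \tag{2}$$
is safe for some continuous positive function $\epsilon$. A barrier function that decreases strictly on the boundary of its zero-sublevel set certifies robust safety [1]. Conversely, such a function exists whenever $\Sigma$ is robustly safe, $f$ is continuous, and $X_o$ and $X_u$ have disjoint closures [2, 3, 4].

One motivation given in [1] for this notion is that $\Sigma$ is often only the slow part of a system
$$\dot x=F(x,e,\varepsilon),\qquad \varepsilon\dot e=g(x,e,\varepsilon),\qquad e\in\mathbb R^m, \tag{3}$$
where $F(x,0,0)=f(x)$ and $g(x,0,0)=0$. The fast variable is treated as a small additive perturbation, which a robustness margin absorbs. Further sufficient conditions for the safety of singularly perturbed systems appear in [5, 6]. The converse question does not seem to have been considered:

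*If the safety of $\Sigma$ survives every singular perturbation, must $\Sigma$ be robustly safe?*

A positive answer would mean that strict barrier functions lose nothing in this application. Our contributions are the following.

- First, we construct a polynomial system on $\mathbb R^4$, with a bounded safety region, that is not robustly safe although all $C^r$-close systems are safe, for some finite $r$ (Theorem 1).
- Second, we deduce that the answer is negative for smooth singular perturbations with exponentially stable fast dynamics (Theorem 2).
- Finally, we show that the answer is positive, for locally Lipschitz $f$ and bounded safety regions, if merely asymptotically stable fast dynamics are admitted (Theorem 3).

Theorem 1 contrasts with the connecting lemmas of Hayashi [7] and Bonatti and Crovisier [8], which turn approximate connections into true orbits by $C^1$-small perturbations. Negative results on connecting and closing orbits are known on noncompact surfaces [9, 10] and within the class of Hamiltonian systems [11]. We are not aware of an earlier example like ours, in which the solutions stay in a compact set and all smooth perturbations are allowed. The tools are classical: Sternberg linearization [12, 13], return maps near heteroclinic cycles [14], and slow manifolds [15]. The new ingredient is a heteroclinic cycle that repels incoming solutions whichever way its connections are broken.

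Section 2 contains preliminaries and Section 3 defines the notions being compared. Section 4 motivates the question and the construction. Section 5 proves the main results, and Section 6 illustrates them. Auxiliary lemmas are in the Appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. Smooth means $C^\infty$. For positive quantities, $p\asymp q$ means that $p/q$ and $q/p$ are bounded.

## 2. Preliminaries

### 2.1 Passage Near a Linear Saddle

Consider, on $\mathbb R^4$, the system
$$\dot\xi_0=\xi_0,\qquad \dot\xi_j=-a_j\xi_j\quad(j=1,2,3), \tag{4}$$
with $a_1>0$. We call $a_1,a_2,a_3$ its *exponents*. On the *entry sections* $\{\xi_1=\pm1\}$ we use the coordinates $Y=(\xi_0,\xi_2,\xi_3)$. On the *exit sections* $\{\xi_0=\pm1\}$ we use $X=(\xi_1,\xi_2,\xi_3)$. A solution entering with $0<|Y_1|<1$ exits through $\{\xi_0=\operatorname{sign}Y_1\}$ at
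$$X=\big(\pm|Y_1|^{a_1},\ Y_2|Y_1|^{a_2},\ Y_3|Y_1|^{a_3}\big), \tag{5}$$
where $\pm$ is the sign of the entry section. Each coordinate is monotone during the passage.

### 2.2 Singular Perturbations

We work throughout under the following assumption.

**Assumption 1.** The map $f$ is locally Lipschitz, the sets $X_o$ and $X_u$ are closed and disjoint, and $\mathbb R^n\setminus X_u$ lies in a closed ball $\Omega$.

By a smooth singular perturbation with exponentially stable fast dynamics, we mean a system (3) satisfying the usual conditions below.

**Assumption 2.** The maps $F$ and $g$ are smooth, with $F(x,0,0)=f(x)$ and $g(x,0,0)=0$ for all $x$. The matrix $\partial_eg(x,0,0)$ is Hurwitz for all $x\in\Omega$. For each $x\in X_o$, the solutions to $e'=g(x,e,0)$ starting from $\mathbb B$ converge to $0$.

## 3. Robust vs Persistent Safety Notions

**Definition 1 (Robust safety [1]).** System $\Sigma$ is robustly safe with respect to $(X_o,X_u)$ if $\Sigma_\epsilon$ is safe for some continuous $\epsilon:\mathbb R^n\to\mathbb R_{>0}$, called a robustness margin.

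Under Assumption 1, a margin can be replaced by its minimum over $\Omega$. The uniform and non-uniform notions of [1] therefore coincide here.

**Definition 2 (Persistent safety).** System $\Sigma$ is $C^r$-persistently safe with respect to $(X_o,X_u)$ if there is $\delta>0$ such that every $C^r$ system $\dot x=v(x)$ with $\|v-f\|_{C^r(\Omega)}<\delta$ is safe with respect to $(X_o+\delta\mathbb B,\ X_u+\delta\mathbb B)$.

**Definition 3 (Survival of safety).** The safety of $\Sigma$ survives (3) if there are $\delta,\varepsilon^*>0$ such that, for all $\varepsilon\in(0,\varepsilon^*]$, system (3) is safe with respect to $\big(X_o\times\mathbb B,\ (X_u+\delta\mathbb B)\times\mathbb R^m\big)$.

## 4. Motivation

**Example 1 (Loss of safety).** The harmonic oscillator is safe, but not robustly safe, with respect to $X_o=\mathbb B$ and $X_u=\{|x|\ge2\}$. Consider the singular perturbation
$$\dot x_1=x_2+e,\qquad \dot x_2=-x_1,\qquad \varepsilon\dot e=-e+\varepsilon x_1 .$$
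It has the eigenvalues $\pm i+\varepsilon/2+O(\varepsilon^2)$, so safety is lost for all small $\varepsilon>0$. Such examples suggest that robust safety is necessary.

**Example 2 (Idea of the construction).** This example is heuristic and is not used in the proofs. Suppose that a solution spirals toward a saddle loop, and that the other unstable branch of the saddle leads to $X_u$. The system is then safe but not robustly safe. The distance $s$ to the loop typically obeys $s^+=s^{1+\kappa}$. Splitting the loop gives $s^+=s^{1+\kappa}+\mu$, and any $\mu<0$ destroys safety.

We will build a cycle whose return map behaves instead like
$$s^+=s^{1+\kappa}\big(1+s^{-2\beta}d^2\big)^{\nu},\qquad d=\sum_j\gamma_j\mu_js^{-\omega_j},\qquad 0<\kappa\ll\beta\nu .$$
Here the $\mu_j$ are all the Taylor coefficients through which a perturbation could do harm, and they do so only when $|\mu_j|s^{-\omega_j}$ is of order one. The term $d^2$ stops the approach to the cycle well before that, whatever their signs.

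The connections that compute and square $d$ can be perturbed too. For this reason, the solution crosses them twice per lap. The first crossing measures their defects, and the second uses them.

## 5. Main Results

We first describe the cycle. It consists of four saddles $S_1,\dots,S_4$ of the form (4) and five connecting orbits, called *links*. The exponents $(a_{i1},a_{i2},a_{i3})$ of $S_i$ will be close to
$$\begin{aligned}
S_1&:\ \left(\tfrac{64}9,\ \tfrac{44}9,\ \tfrac{20}3\right), &\qquad S_2&:\ \left(\tfrac{13}3,\ \tfrac76,\ \tfrac43\right),\\
S_3&:\ \left(\tfrac34,\ \tfrac35,\ \tfrac32\right), & S_4&:\ \left(\tfrac1{40},\ -\tfrac{209}{360},\ \tfrac3{80}\right).
\end{aligned} \tag{6}$$
Each link starts at the point $X=0$ of an exit section and ends on an entry section. Its Poincaré map is given in Table 1, where the signs $\pm$ are fixed by orientation in Lemma 2.

**Table 1.** The links.

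| Link | From | To | $Y=G(X)$ |
|---|---|---|---|
| $G_0$ | $S_4$, $\xi_0=1$ | $S_1$, $\xi_1=-1$ | $(X_3,\ X_1,\ 1\pm X_2)$ |
| $G_1$ | $S_1$, $\xi_0=1$ | $S_2$, $\xi_1=1$ | $(X_3,\ X_2-X_3,\ X_1)$ |
| $G_2$ | $S_2$, $\xi_0=1$ | $S_3$, $\xi_1=1$ | $(X_1+X_2^2,\ X_3,\ 1\pm X_2)$ |
| $G_3$ | $S_3$, $\xi_0=1$ | $S_4$, $\xi_1=1$ | $(X_2,\ X_1,\ 1\pm X_3)$ |
| $G_4$ | $S_4$, $\xi_0=-1$ | $S_1$, $\xi_1=1$ | $(X_1,\ X_2,\ 1\pm X_3)$ |

A *lap* starts on the entry section of $S_4$ and has eight steps, numbered $0$ to $7$. Each step is a passage near a saddle followed by a link.

**Weights.** The coordinates met during a lap will be comparable to powers of a small number $s$. We define the corresponding exponents, called *weights*, by three rules.

- At the start of the lap, $Y_1$ has weight $1200$ and $Y_3$ has weight $0$.
- In accordance with (5), a passage turns the weights $(y_1,y_2,y_3)$ of $Y$ into the weights $(a_1y_1,\ y_2+a_2y_1,\ y_3+a_3y_1)$ of $X$.
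- A link gives each component of $Y$ the weight of its *leading monomial* in Table 2. Weights add under products.

Let $w_{kj}$ be the weight of $X_j$ at step $k$. The entry $*$ in Table 2 is not needed.

**Table 2.** One lap, with the weights for the exponents (6).

| Step $k$ | Link | $(w_{k1},w_{k2},w_{k3})$ | Leading monomials of $Y$ |
|---|---|---|---|
| 0 | $G_0$ | $(30,\ *,\ 45)$ | $(X_3,\ X_1,\ 1)$ |
| 1 | $G_1$ | $(320,\ 250,\ 300)$ | $(X_3,\ X_2,\ X_1)$ |
| 2 | $G_2$ | $(1300,\ 600,\ 720)$ | $(X_2^2,\ X_3,\ 1)$ |
| 3 | $G_3$ | $(900,\ 1440,\ 1800)$ | $(X_2,\ X_1,\ 1)$ |
| 4 | $G_4$ | $(36,\ 64,\ 54)$ | $(X_1,\ X_2,\ 1)$ |
| 5 | $G_1$ | $(256,\ 240,\ 240)$ | $(X_3,\ X_3,\ X_1)$ |
| 6 | $G_2$ | $(1040,\ 520,\ 576)$ | $(X_1,\ X_3,\ 1)$ |
| 7 | $G_3$ | $(780,\ 1200,\ 1560)$ | $(X_2,\ X_1,\ 1)$ |

**Faults.** In steps $0$ to $4$, a *fault* of a component of $Y$ is a monomial in $X$ whose weight is smaller than that of the leading monomial. At step $0$ we disregard the monomials containing $X_2$. The *order* of a fault is the difference of the two weights.

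The *sensitivity* of a component $Y_i$ is the derivative, with respect to $\log|Y_i|$, of the quantity $\log(X_2/X_3)$ at step $5$, when the intermediate links are replaced by their leading monomials. It is computed backward from (5).

**Table 3.** All faults, with their orders in parentheses, for the exponents (6).

| Step | Component | Faults | Sensitivity |
|---|---|---|---|
| 0 | $Y_1$ | $1$ (45), $X_1$ (15) | $-1/2$ |
| 0 | $Y_2$ | $1$ (30) | $3/4$ |
| 1 | $Y_1$ | $1$ (300), $X_2$ (50) | $1/24$ |
| 1 | $Y_2$ | $1$ (250) | $3/4$ |
| 1 | $Y_3$ | $1$ (320), $X_2$ (70), $X_3$ (20) | $-5/8$ |
| 2 | $Y_1$ | $1$ (1200), $X_2$ (600), $X_3$ (480) | $3/8$ |
| 2 | $Y_2$ | $1$ (720), $X_2$ (120) | $-5/8$ |
| 3 | $Y_1$ | $1$ (1440), $X_1$ (540) | $-5/8$ |
| 3 | $Y_2$ | $1$ (900) | $1$ |
| 4 | $Y_1$ | $1$ (36) | $-16/9$ |
| 4 | $Y_2$ | $1$ (64), $X_1$ (28), $X_3$ (10) | $1$ |

There are 21 faults, and none of them occurs in the corresponding component in Table 1. Their orders $\omega_1,\dots,\omega_{21}$ differ pairwise by at least $2$, and all listed sensitivities are nonzero.

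**Choice of the exponents.** Weights, orders and sensitivities are polynomials in the twelve exponents. So are
$$\sigma_1:=w_{52}-w_{53},\qquad \beta:=\tfrac12w_{61}-w_{62},\qquad \kappa:=\tfrac{w_{72}}{1200}-1,$$
which vanish at (6).

The quantities $\beta$ and $\kappa$ do not depend on $a_{42}$. At (6), we have $\partial\beta/\partial a_{21}=120$. Multiplying $a_{41}$ and $a_{43}$ by $\varrho$ keeps $\beta=0$ and gives $\kappa=\varrho^2-1$. Hence $(\beta,\kappa)$, as a function of the eleven exponents other than $a_{42}$, is a submersion at (6). We can therefore choose these eleven numbers algebraically independent over $\mathbb Q$, arbitrarily close to (6), and such that
$$0<\beta<10^{-2},\qquad 0<\kappa<10^{-7}\beta . \tag{7}$$
We then obtain $\sigma_1=0$ by setting
$$a_{42}:=(a_{13}-a_{12})a_{41}-w_{31}/w_{32}.$$
This expression depends nontrivially on $a_{31}$. Thus the four eigenvalues of each saddle are linearly independent over $\mathbb Q$.

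We take the exponents so close to (6) that:

- all weights and orders differ from their tabulated values by less than $1/10$;
- the listed sensitivities are nonzero;
- $770+1200a_{42}>73$;
- $\nu:=a_{32}/1200$ lies in $(1/2500,\,1/1500)$.

**The reference field and its neighbors.** Lemma 2 provides a smooth field $f_0$ on $\mathbb R^4$ with these saddles and links. It has the form (4) on four disjoint cubes $[-3,3]^4$, in isometric coordinates. Let $z$ be the point $(-1,0,0,0)$ of the cube of $S_2$. Take $R$ so that the cubes and links lie in $(R-2)\mathbb B$, and set
$$\Omega:=R\,\mathbb B,\qquad X_u:=\big(z+\tfrac14\mathbb B\big)\cup\{|x|\ge R\},\qquad K:=\{|x|\le R-1,\ |x-z|\ge\tfrac12\}.$$

By Lemma 1, there is an integer $r$ such that each field $v$ close to $f_0$ in $C^r(\Omega)$ has the form (4), up to a constant positive factor, in four $C^3$ charts containing $[-\frac32,\frac32]^4$. From now on, sections and coordinates refer to these charts.

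The exponents depend continuously on $v$. So do the Poincaré maps $G^v_0,\dots,G^v_4$, in the $C^3$ topology on a fixed neighborhood of $X=0$. We only consider fields $v$ so close to $f_0$ that the strict inequalities above persist, $\beta$ and $\kappa$ are bounded away from zero, and $|\sigma_1|\le\beta$.

Let $\mu_j=\mu_j(v)$ be the Taylor coefficient at $X=0$ of the $j$-th fault in the corresponding component of $G_k^v$, and let
$$M(s):=\max_j|\mu_j|\,s^{-\omega_j}.$$
A point $Y$ of the section $\{\xi_1=1\}$ of $S_4$ is called *$s$-ready* if
$$Y_1=s^{1200},\qquad |Y_2|\le s^{770},\qquad \big|Y_3-(G_3^v)_3(0)\big|\le s .$$

**Proposition 1.** There exist $s_0\in(0,\frac14)$, $M_0>0$, a neighborhood $\mathcal V_1$ of $f_0$ in $C^r(\Omega)$, and continuous functions $\sigma_0,\gamma_1,\dots,\gamma_{21}$ on $\mathcal V_1$, with $\sigma_0(f_0)=0$ and $|\gamma_j|\asymp1$, for which the following holds. If $v\in\mathcal V_1$, $s\le s_0$ and $M(s)\le M_0$, then the solution from any $s$-ready point completes a lap inside $K$ and arrives at an $s^+$-ready point, where
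$$s^+\asymp s^{1+\kappa}A^\nu,\qquad A:=1+s^{-2\beta}d^2,\qquad d=\exp(\ell)-1+O(s), \tag{8}$$
$$\ell=\sigma_0+\sigma_1\log s+\sum_{j=1}^{21}\gamma_j\mu_js^{-\omega_j}+O\big(M(s)^2+s\big). \tag{9}$$
The implied constants do not depend on $v$, $s$, or the starting point. Moreover,
$$s^{1+2\kappa}\le s^+\le s^{1/2}. \tag{10}$$

*Proof.* Write $M=M(s)$. The letter $c$, with or without decorations, denotes positive numbers that depend only on $v$, continuously, and equal $1$ at $f_0$.

*Steps 0 to 4.* We show by induction that, at each step $k\le5$,
$$|X_j|=c\,s^{w_{kj}}\big(1+O(M+s)\big), \tag{11}$$
except that at step $0$ we only have $|X_2|\le s^{73}$ for the second coordinate. For $k=0$, this follows from (5) and readiness.

Assume (11) at a step $k\le4$, and expand a component $Y_i$ of $G_k^v$ to order two, with remainder $O(|X|^3)$. The coefficient of the leading monomial $L$ is close to $1$. By Table 2, every term other than $L$ and the faults has a weight exceeding that of $L$ by more than $1$. The closest case is $X_1^2$ against $X_2$ at step $4$, with weights $72$ and $64$.

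By (11), the ratio of the $j$-th fault term to the leading term is $\pm c\,\mu_js^{-\omega_j}(1+O(M+s))$. For small $M_0$ and $s_0$, it follows that $Y_i$ has the sign of $L$, and that
$$\log|Y_i|=\log|L|+\log c+\sum_j\pm c_j\mu_js^{-\omega_j}+O(M^2+s), \tag{12}$$
where the sum runs over the faults of this component. Together with (5), this gives (11) at step $k+1$.

The signs determine the route. Since $G_0$ enters $S_1$ through $\xi_1=-1$, the negative coordinates are $X_1$ at step $1$, $X_3$ at step $2$, and $X_2$ at step $3$. All other coordinates covered by (11) are positive. Hence $Y_1>0$ at steps $0,1,2,4$, and $Y_1<0$ at step $3$. The solution therefore follows the links listed in Table 2.

*Step 5.* Let $c'$ and $-c''$ be the coefficients of $X_2$ and $X_3$ in $(G_1^v)_2$, and define
$$\ell:=\log\frac{c'X_2}{c''X_3}.$$
Formula (5) and the leading monomials are linear in the logarithms of the coordinates. Substituting (12) repeatedly thus gives (9). The constant $\sigma_0$ collects the terms $\log c$, and $\gamma_j$ is $\pm c_j$ times the corresponding sensitivity.

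The faults of $G_1^v$ were bounded at step $1$ by $|\mu_j|\le Ms^{\omega_j}$. Inserting these bounds and the weights of step $5$ in the Taylor expansion, we get
$$Y_1=cX_3+O(s^{255}),\qquad Y_2=c'X_2-c''X_3+O(s^{249}),\qquad Y_3=cX_1+O(s^{259}).$$
So $Y_1\asymp s^{w_{53}}$, $Y_3\asymp s^{w_{51}}$, and $Y_2=c''X_3\,d$ with $d$ as in (8). Since $|\sigma_1|\le\beta$, we have $d=O(s^{-\beta})$ and $1\le A=O(s^{-4\beta})$.

*Step 6.* By (5) and the definition of $\beta$,
$$X_1\asymp s^{w_{61}},\qquad X_1+X_2^2\asymp s^{w_{61}}A,\qquad X_2=O(s^{519}),\qquad X_3\asymp s^{w_{63}}.$$
The bounds on the faults of step $2$ give
$$Y_1=cX_1+\tilde cX_2^2+O(s^{1050}),\qquad Y_2=cX_3+O(s^{630}),\qquad Y_3=c+O(s).$$
Hence $Y_1\asymp s^{w_{61}}A$ and $Y_2\asymp s^{w_{63}}$. In particular, both are positive.

*Step 7.* Now $X_j\asymp s^{w_{7j}}A^{a_{3j}}$, and $1\le A^{a_{3j}}=O(s^{-1/10})$. The bounds on the faults of step $3$ give
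$$Y_1=cX_2+O(s^{1310}),\qquad Y_2=O(s^{779}),\qquad Y_3=(G_3^v)_3(0)+O(s^{779}).$$
Thus $Y_1>0$, and $s^+:=Y_1^{1/1200}$ satisfies (8). For small $s_0$, the bounds on $A$ yield (10), and then the last two estimates show that $Y$ is $s^+$-ready.

Finally, all entry and exit points lie in $[-\frac32,\frac32]^4$. By monotonicity, the passages remain in the charts, which justifies the use of (5). Both passages near $S_2$ have $\xi_0>0$. Between passages, the solution is close to a link of $f_0$, and these links are at distance at least $1$ from $z$. Hence the lap lies in $K$. ∎

We can now prove the main result.

**Theorem 1.** There exist a polynomial vector field $f$ on $\mathbb R^4$ with real coefficients, a closed ball $X_o$, a set $X_u$, and an integer $r$ such that Assumption 1 holds and, with respect to $(X_o,X_u)$:

1. $\Sigma$ is $C^r$-persistently safe;
2. $\Sigma$ is not robustly safe.

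*Proof.* We decrease $s_0$ so that, in Proposition 1,
$$|\sigma_0|+|\sigma_1\log s|+M(s)\le s\quad\Longrightarrow\quad s^+\le s^{1+\kappa/2}. \tag{13}$$
This is possible because the hypothesis of (13) gives $d=O(s)$, and hence $A\le2$.

Let $x_o$ be the point $Y=((s_0/2)^{1200},0,1)$ of the entry section of $S_4$ for $f_0$. By continuity and transversality, there are $\delta_0>0$ and an open neighborhood $\mathcal V\subset\mathcal V_1$ of $f_0$ such that, for $v\in\mathcal V$, each point of $x_o+2\delta_0\mathbb B$ lies on a short orbit segment in $K$ through an $s$-ready point with $s\in[s_0^2,s_0]$. Set $X_o:=x_o+\delta_0\mathbb B$.

We shrink $\mathcal V$ so that $M(s_0^2)\le M_0$ and the hypothesis of (13) holds on $[s_0^2,s_0]$. Using (13) on this interval and (10) below it, we see that $s^+\le s_0$ whenever Proposition 1 applies.

*All fields near $f_0$ are safe.* We claim that, after shrinking $\mathcal V$ again, Proposition 1 applies to every successive lap. Only the condition $M(s)\le M_0$ needs to be checked, and it is trivial if all $\mu_j$ vanish.

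Otherwise, write $t:=\log(1/s)$ and $t^+:=\log(1/s^+)$. As a function of $t$, $\log M$ is increasing and piecewise affine, with slopes in $[9,1441]$. Let $t_*$ be its zero. By shrinking $\mathcal V$, we make $t_*$ as large as we wish. Put $\alpha:=10^{-4}\beta$ and
$$J:=[(1-2\alpha)t_*,\ (1-\alpha)t_*].$$
On $J$, we have
$$s^{\beta/3}\le\exp(-2882\,\alpha t_*)\le M\le\exp(-9\alpha t_*). \tag{14}$$

By Lemma 3, $J$ contains an interval $[t_1,t_2]$ of length $\alpha t_*/300$ on which
$$\Big|\sigma_0-\sigma_1t+\sum_j\gamma_j\mu_j\exp(\omega_jt)\Big|\ \ge\ \tfrac12M\min_j|\gamma_j| .$$
By (14), the error terms in (8) and (9) are negligible compared with $M$ on $J$ when $t_*$ is large. Since $|\exp(\ell)-1|\ge\frac12\min\{|\ell|,1\}$, it follows that $|d|\ge s^{\beta/2}$ on $[t_1,t_2]$, and so $A\ge s^{-\beta}$ there. As $\beta\nu>2\kappa$, formula (8) gives
$$t^+\le t\qquad\text{for all }t\in[t_1,t_2].$$
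For $t\le t_1$, inequalities (10) and (7) give
$$t^+\le t_1+2\kappa t_*\le t_2 .$$
Therefore the condition $t\le t_2$, which holds initially, is preserved by each lap. By (14), it implies $M\le M_0$ when $t_*$ is large. This proves the claim.

The duration of a lap is bounded below. So, for each $v\in\mathcal V$, the solutions from $x_o+2\delta_0\mathbb B$ remain in $K$ forever. Since $K$ is at positive distance from $X_u$, every field in the open set $\mathcal V$ satisfies item 1.

*Choice of a polynomial field.* Consider the continuous map
$$\Theta:=(\mu_1,\dots,\mu_{21},\sigma_0,\sigma_1):\mathcal V\to\mathbb R^{23}.$$
For small $\lambda\in\mathbb R^{23}$, modify the data of $f_0$ as follows:

- for $j\le21$, add the $j$-th fault, with coefficient $\lambda_j$, to its component;
- replace $X_2$ by $\exp(\lambda_{22})X_2$ in $G_4$;
- add $\lambda_{23}/w_{32}$ to $a_{42}$.

Lemma 2 realizes these data by a smooth family $f_\lambda$. Each $f_\lambda$ is linear and diagonal on the cubes, so its charts from Lemma 1 are the identity. Hence $\Theta(f_\lambda)=\lambda$.

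Fix $\eta>0$ such that $f_\lambda\in\mathcal V$ for $|\lambda|\le\eta$. Approximate $(\lambda,x)\mapsto f_\lambda(x)$ in $C^r(\eta\mathbb B\times\Omega)$ by a polynomial map $p_\lambda(x)$, so closely that $p_\lambda\in\mathcal V$ and $|\Theta(p_\lambda)-\lambda|\le\eta$ on $\eta\mathbb B$. By Brouwer's theorem, $\lambda\mapsto\lambda-\Theta(p_\lambda)$ has a fixed point. We obtain a polynomial field $f\in\mathcal V$ with $\Theta(f)=0$.

*The field $f$ is not robustly safe.* For $f$, implication (13) applies to every lap, so $s\to0$ along the solution from $x_o$. All exponents of $S_2$ are positive, so this solution comes arbitrarily close to the equilibrium $S_2$ of $f$.

On the other hand, the point $z_f$ with coordinates $(-1,0,0,0)$ in the chart of $S_2$ belongs to $X_u$ when $\mathcal V$ is small. Its backward orbit converges to $S_2$.

Given any continuous $\epsilon>0$, we have $|f|\le\epsilon/2$ on a small ball around $S_2$. Every segment in this ball, traversed slowly enough, is a solution to $\Sigma_\epsilon$. Joining the two orbits by such a segment gives a solution to $\Sigma_\epsilon$ from $x_o$ to $z_f$. This proves item 2. ∎

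**Remark 1.** None of the sufficient conditions of [1] can hold for this system, since each implies robust safety. There is not even a continuous barrier function candidate $B$ that is nonincreasing along all solutions. Indeed, it would satisfy $0<B(z_f)\le B(S_2)\le B(x_o)\le0$.

**Remark 2.** The forward orbit of $x_o$ accumulates on the hyperbolic equilibrium $S_2$. Yet no field $C^r$-close to $f$ places $x_o$, or any nearby point, on the stable manifold of the continuation of $S_2$, since all these solutions make infinitely many laps. In this sense, the connecting property of [7] fails in the $C^r$ topology for large $r$, and hence in the $C^\infty$ topology, for four-dimensional flows with equilibria. We make no claim about diffeomorphisms or about the closing lemma.

We next answer the question raised in the Introduction.

**Theorem 2.** The system $\Sigma$ of Theorem 1 is not robustly safe, but its safety survives every singular perturbation (3) that satisfies Assumption 2, whatever the dimension $m$.

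*Proof.* Let $r$ and $\delta$ be as in Definition 2, and let $h$, $\pi$ and $\eta$ be given by Lemma 4. The fields
$$v_\varepsilon(x):=F(x,h(x,\varepsilon),\varepsilon)$$
converge to $f$ in $C^r(\Omega)$ as $\varepsilon\to0$. So, for small $\varepsilon$, their solutions from $X_o+\delta\mathbb B$ avoid $X_u+\delta\mathbb B$. In particular, they stay in $\Omega$.

In the fast time $t/\varepsilon$, system (3) is a regular perturbation of $x'=0$, $e'=g(x,e,0)$. By Assumption 2 and compactness, each solution from $X_o\times\mathbb B$ reaches a point $(x_1,e_1)$ with $|e_1|<\eta$ within a time $O(\varepsilon)$. Meanwhile, $x$ moves by $O(\varepsilon)$. For small $\varepsilon$, we therefore have $\pi(x_1,e_1,\varepsilon)\in X_o+\delta\mathbb B$.

Take this instant as the origin of time, and let $\bar x$ be the solution to $\dot{\bar x}=v_\varepsilon(\bar x)$ from $\pi(x_1,e_1,\varepsilon)$. The estimate in Lemma 4 then holds for all $t\ge0$.

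For $t\le\sqrt\varepsilon$, the variable $e$ is bounded, so $x(t)$ is within $O(\sqrt\varepsilon)$ of $X_o$. For $t\ge\sqrt\varepsilon$, we have $|x(t)-\bar x(t)|\le C\exp(-c/\sqrt\varepsilon)$. In both cases, $x(t)\notin X_u+\frac\delta2\mathbb B$ once $\varepsilon$ is small, uniformly in the initial condition. ∎

The argument proposed in [1] does not require the fast dynamics to be exponentially stable. The next result shows that, without this requirement, robust safety is exactly the property needed.

**Theorem 3.** For each $n$, there exist an integer $m$, a linear map $P:\mathbb R^m\to\mathbb R^n$, and a smooth map $g(e,\varepsilon)$, with the origin globally asymptotically stable for $e'=g(e,0)$, such that the following holds. Under Assumption 1, a system $\Sigma$ on $\mathbb R^n$ is robustly safe if and only if its safety survives
$$\dot x=f(x)+Pe,\qquad \varepsilon\dot e=g(e,\varepsilon). \tag{15}$$

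*Proof.* Take a diffeomorphism of the two-sphere containing a Smale horseshoe with $2n$ legs [16]. Label the legs by the $2n$ signed coordinate vectors of $\mathbb R^n$, and extend the labeling to a smooth map on the sphere. Fix a smooth function $b\ge0$ supported in $(0,1)$, with integral $1$.

Multiplying the labeling by $b$ defines a smooth map $q:N\to\mathbb R^n$ on the suspension manifold $N$. For any sequence $u_0,u_1,\dots$ of signed coordinate vectors, some orbit of the suspension flow satisfies $q=b(\tau-j)u_j$ for $\tau\in[j,j+1]$ and all $j$.

Choose an embedding $\iota$ of $N$ into a Euclidean space, scale $(q,\iota)$ into the open unit ball, and lift it to the upper hemisphere. This embeds $N$ in the unit sphere of some $\mathbb R^m$, in such a way that $q$ is the restriction of a linear map $P$. Extend the suspension field to a smooth tangent field $W$ on this sphere. With $\chi(e):=\exp(-1/|e|^2)$, define
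$$g(e,\varepsilon):=\big(\varepsilon-\chi(e)^2\big)e+\chi(e)\,|e|\,W(e/|e|),\qquad g(0,\varepsilon):=0 .$$
This map is smooth, and $\varepsilon\frac{d}{dt}|e|=(\varepsilon-\chi^2)|e|$ along (15). The same computation shows that the origin is globally asymptotically stable for $e'=g(e,0)$.

*Suppose that $\Sigma$ has a constant margin $\epsilon$.* Then, for small $\delta$, $\Sigma_{\epsilon/2}$ is safe with respect to $(X_o+\delta\mathbb B,X_u+\delta\mathbb B)$. Indeed, a solution joining these sets takes a time bounded below. Adding to it an affine function of time, of norm at most $\delta$, would give a solution to $\Sigma_\epsilon$ from $X_o$ to $X_u$.

Along (15), starting from $X_o\times\mathbb B$, we have $|Pe|\le\epsilon/2$ after a time $O(\varepsilon)$, during which $x$ moves by $O(\varepsilon)$. Hence safety survives.

*Suppose that $\Sigma$ is not robustly safe.* Let $h:=\sqrt\varepsilon$, and define $\rho$ by $\exp(-1/\rho^2)=h$. For small $\varepsilon$, we have $\rho<1$. The sphere $|e|=\rho$ is invariant, and its solutions generate all signals of the form
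$$Pe(t)=\rho\,b(t/h-j)\,u_j,\qquad t\in[jh,(j+1)h].$$

Since $\rho/(8n)$ is not a margin, $\Sigma_{\rho/(8n)}$ has a solution $\phi:[0,T]\to\Omega$ from $X_o$ to $X_u$. We track it by the extremal shift rule [17]. Let $x(0)=\phi(0)$ and $\zeta_j:=(x(jh)-\phi(jh))/(\rho h)$, and choose $u_j$ with $\langle\zeta_j,u_j\rangle\le-|\zeta_j|/\sqrt n$.

As long as $|\zeta_j|\le n+2$, the Lipschitz continuity of $f$ near $\Omega$ gives, for small $\varepsilon$,
$$|\zeta_{j+1}-\zeta_j-u_j|\le\frac1{8n}+O(h)\le\frac1{4n}.$$
If $|\zeta_j|\le n$, then $|\zeta_{j+1}|\le n+2$. If $|\zeta_j|\ge n$, then $|\zeta_j+u_j|\le|\zeta_j|-1/(2\sqrt n)$, so $|\zeta_{j+1}|\le|\zeta_j|$.

Thus $|x-\phi|=O(\rho h)$ on $[0,T]$, with a constant independent of $T$. For every $\delta>0$ and all small $\varepsilon$, some solution to (15) from $X_o\times\mathbb B$ therefore has $x(T)\in X_u+\delta\mathbb B$. Hence safety does not survive. ∎

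## 6. Example

**Example 3 (Actuator lag).** Let $f$ be the polynomial field of Theorem 1, implemented through a first-order actuator:
$$\dot x=u,\qquad \varepsilon\dot u=f(x)-u .$$
With $e:=u-f(x)$, this becomes
$$\dot x=f(x)+e,\qquad \varepsilon\dot e=-e-\varepsilon\,Df(x)\big(f(x)+e\big),$$
which satisfies Assumption 2. By Theorem 2, the implementation is safe for small $\varepsilon$ whenever $x(0)\in X_o$ and $|e(0)|\le1$.

The same is true after adding any smooth terms of the form $\varepsilon\,\Delta(x,e,\varepsilon)$ to either equation, with $\varepsilon^*$ depending on these terms. A term of this kind destroyed safety in Example 1. In contrast, by Theorem 3, the safety of the same field $f$ does not survive (15).

## 7. Conclusion

For bounded safety regions, whether robust safety is necessary for safety under singular perturbations depends on the fast dynamics that are admitted. It is necessary when asymptotically stable fast dynamics are allowed. It is not necessary for smooth, exponentially stable ones, even among polynomial systems in dimension four.

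Our proof does not give explicit values for $r$ or for the degree of $f$. The smallest dimension and the smallest $r$ for which Theorem 1 holds remain to be found. The corresponding question for periodic sampling is also left open, because the sampling phase is an extra variable that our cycle does not monitor.

## Appendix

The first lemma is a version of Sternberg's theorem [12]; see [13] for finite-parameter families. We include a proof because we need continuity on a whole $C^r$ neighborhood.

**Lemma 1 (Linearization).** Let $\Lambda$ be a real diagonal $4\times4$ matrix whose diagonal entries are linearly independent over $\mathbb Q$. There exist an integer $r$, a neighborhood $\mathcal U$ of $x\mapsto\Lambda x$ in $C^r([-3,3]^4)$, and continuous maps $v\mapsto\Lambda_v$ and $v\mapsto H_v$, from $\mathcal U$ to the diagonal matrices and to $C^3([-2,2]^4,\mathbb R^4)$ respectively, such that
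$$DH_v\,v=\Lambda_vH_v .$$
If $v$ is linear and diagonal, then $H_v$ is the identity.

*Proof.* Write $x=(x_s,x_u)$ for the stable and unstable coordinates. The equilibrium, its eigenvectors, and compact parts of its stable and unstable manifolds depend continuously on $v$ [18, Chapter 2]. So there is a change of coordinates, continuous in $v$ and trivial for linear diagonal $v$, after which:

- $v(0)=0$ and $Dv(0)=\Lambda_v=\operatorname{diag}(\lambda_j)$;
- the subspaces $\{x_s=0\}$ and $\{x_u=0\}$ are invariant.

This costs one derivative.

Let $\chi$ be a fixed cutoff function supported in $(-3,3)^4$ and equal to $1$ near $[-2,2]^4$. Replace $v$ by $\Lambda_vx+\chi(v-\Lambda_vx)$, and let $\phi_t$ be the resulting flow. The two subspaces remain invariant. Hence, for $t\ge0$,
$$|\phi_t(x)_s|\le\exp(-ct)|x_s|,\qquad |\phi_{-t}(x)_u|\le\exp(-ct)|x_u|,$$
and the derivatives of $\phi_{\pm t}$ of orders $1$ to $3$ are $O(\exp(Ct))$. Here $c,C>0$ depend only on $\Lambda$. Fix $N$ with $c(N-3)>3C+\|\Lambda\|+1$, and take $r=2N+5$.

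Let $L_v$ denote differentiation along $v$. For $v$ close to $\Lambda x$, there are no resonances of degree below $2N$. Solving degree by degree, we find a unique polynomial $P_j=x_j+O(|x|^2)$ of degree below $2N$ such that
$$L_vP_j-\lambda_jP_j=\sum_{|\alpha|=2N}x^\alpha R_\alpha(x),$$
where the Taylor remainders $R_\alpha\in C^3$ depend continuously on $v$.

Let $E_s$ be $\chi$ times the sum of the terms with at least $N$ stable factors, and let $E_u$ be $\chi$ times the sum of the others. Their derivatives up to order three are $O(|x_s|^{N-3})$ and $O(|x_u|^{N-3})$, respectively. Define
$$H_j:=P_j+\int_0^\infty\exp(-\lambda_jt)\,E_s\circ\phi_t\,dt-\int_{-\infty}^0\exp(-\lambda_jt)\,E_u\circ\phi_t\,dt .$$
By the choice of $N$, both integrals converge in $C^3$ on compact sets, uniformly in $v$. So $H_j$ depends continuously on $v$.

Applying $L_v-\lambda_j$ to the two integrals gives $-E_s$ and $E_u$. Thus $L_vH_j=\lambda_jH_j$ where $\chi=1$. Composing with the initial change of coordinates completes the proof. ∎

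**Lemma 2 (Realization).** For exponents close to (6), and for a suitable choice of the signs in Table 1, there is a smooth field on $\mathbb R^4$ that has the form (4) on four disjoint isometric copies of $[-3,3]^4$ and has the links of Table 1, with these Poincaré maps near $X=0$. Each link meets the cubes only along its initial and final arcs. Any smooth finite-parameter deformation of the exponents and Poincaré maps is realized, for small parameters, by a smooth family of fields that have the form (4) on the cubes.

*Proof.* Place the four linear fields on neighborhoods of disjoint cubes. The forward orbits of the five exit points and the backward orbits of the five entry points $G_k(0)$ are distinct, and they leave the cubes. Join them in pairs by disjoint smooth embedded arcs outside the cubes. Extend the field to $\mathbb R^4$ so that it is nonzero and tangent along these arcs. This gives links with Poincaré maps $\tilde G_k$ satisfying $\tilde G_k(0)=G_k(0)$.

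Each $G_k$ is a local diffeomorphism. Whether $\tilde G_k$ preserves orientation is determined by the orientations of its two cubes. We choose the orientation of the cube of $S_2$ so that $\tilde G_1^{-1}\circ G_1$ preserves orientation. We then choose the signs in Table 1 so that the same holds for the other four links.

Near $0$, each $\tilde G_k^{-1}\circ G_k$ is therefore the end of an isotopy that fixes $0$ and has small support. Inserting this isotopy in a flow box on the arc, outside the cubes, changes the Poincaré map to $G_k$.

For a deformation, first change the exponents by a cutoff near the cubes. The required corrections to the Poincaré maps are then close to the identity and depend smoothly on the parameters. Cut them off, and insert their straight-line isotopies in further flow boxes. ∎

**Lemma 3 (A window without cancellation).** Let $T_0$ be an affine function of $t$, and let $T_j(t)=b_j\exp(\omega_jt)$ for $1\le j\le21$, where the $\omega_j\ge9$ differ pairwise by at least $1$. Every compact interval $J$ of length $|J|\ge20000$ contains an interval of length $|J|/300$ on which
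$$\Big|\sum_{j=0}^{21}T_j\Big|\ge\tfrac12\max_{0\le j\le21}|T_j| .$$

*Proof.* Discard the terms that vanish identically. Remove from $J$ the points within distance $1$ of a zero of $T_0$. Remove also the points at which the absolute values of two terms have a ratio in $[1/50,50]$.

Each pair of exponentials accounts for one interval, of length at most $2\log50<8$. At distance at least $1$ from the zero of $T_0$, the function $\log|T_j/T_0|$ has derivative at least $8$. So each pair $(T_0,T_j)$ accounts for at most two intervals of length less than $8$.

In total, at most $210+42+1=253$ intervals of length at most $8$ are removed. One of the remaining intervals has length at least $(|J|-2024)/254>|J|/300$. On it, the largest term exceeds each of the at most $21$ others by a factor of $50$, which gives the inequality. ∎

The last lemma is Fenichel's theorem on slow manifolds and their stable fibers [15, Theorem 9.1], in the form that we use.

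**Lemma 4 (Slow manifold).** Under Assumption 2, for every finite $r$ there exist $\varepsilon_0,\eta,c,C>0$, a $C^r$ map $h:\Omega\times[0,\varepsilon_0]\to\mathbb R^m$ with $h(x,0)=0$, and a continuous map $\pi:\Omega\times\eta\mathbb B\times[0,\varepsilon_0]\to\mathbb R^n$ with $\pi(x,e,0)=x$, having the following property. Let $0<\varepsilon\le\varepsilon_0$ and $(x_1,e_1)\in\Omega\times\eta\mathbb B$, and let $\bar x$ solve
$$\dot{\bar x}=F(\bar x,h(\bar x,\varepsilon),\varepsilon),\qquad \bar x(0)=\pi(x_1,e_1,\varepsilon).$$
As long as $\bar x$ remains in $\Omega$, the solution to (3) from $(x_1,e_1)$ exists and is within $C\exp(-ct/\varepsilon)$ of $(\bar x(t),h(\bar x(t),\varepsilon))$.
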